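\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rbar}{\bar{\mathbf r}}
\newcommand{\Lmin}{L_{\mathrm{min}}}
\newcommand{\Rmax}{R_{\mathrm{max}}}

\title{A Second-Moment Proof of $\varepsilon$-Approachability for Average-Reward Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the main theorem of Misra, Wisniewski and Bujorianu on multiobjective learning against an adversary on a Borel state space. The theorem says that, almost surely, the limiting distance from the average reward vector to a target set is at most the limiting amount by which the cycles of play violate Blackwell's condition. We subtract the accumulated violation from the unnormalized distance before squaring. The excess then obeys Blackwell's error-free recursion, so its second moment grows at most linearly, and one convergent series gives the almost sure bound at all times. No martingale theorem or concentration inequality is needed, and the required estimate on the cycle lengths is proved directly. The same argument bounds the distance by the time average of the violations, which is a stronger conclusion, and gives a rate.
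\end{abstract}

\section{Introduction}

A controller with several objectives may ask that its average reward vector converge to a prescribed set, whatever the disturbance does. \citet{blackwell1956} showed that, in a repeated game, it suffices to keep the expected next reward on the correct side of a certain hyperplane. \citet{shimkin1993} and \citet{mannor2004} carried this over to Markov models, with the excursions from a recurrent state as stages. \citet{misra2025} treat Borel state spaces by using returns to a set, and they allow cycle $n$ to violate Blackwell's condition by a random \emph{remainder} $\varepsilon_n$. Their main result (Theorem 6 there) bounds the limiting distance to the target by $\limsup_n\varepsilon_n$. Their proof, the only one we know, enlarges the target by a fixed margin and splits the squared distance into three sums. One sum is handled by the Borel--Cantelli lemma, one by $L^2$ martingale convergence and Kronecker's lemma, and one by restricting to the event that the remainders eventually stay below the margin. The margin then runs over the rationals, and the times inside a cycle are treated separately. A further supermartingale controls the cycle lengths.

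Several related arguments exist for games without states. \citet[Cor.~1.1]{perchet2014} presents the classical proof of the error-free theorem, which uses a supermartingale and Doob's inequality, and also treats a fixed margin (Cor.~1.6) and errors tending to zero (Prop.~1.7). \citet[Lemma 1]{lee2026} let Blackwell's condition fail in a bounded number of rounds. \citet[Thm.~3.3]{amani2026} obtain a bound involving the average error, when the errors are controlled pathwise and the directions come from a no-regret algorithm.

We borrow three ideas. The expansion of the squared distance is Blackwell's, and we use it with a projection shifted along the normal, as in \citet[Cor.~1.6]{perchet2014} and \citet{misra2025}. Passing to the subsequence of squares is the device in Rajchman's strong law \citep[Thm.~5.1.2]{chung2001}; \citet{hart2000} use a polynomial subsequence in a similar way for regret matching. Geometric tails of return times are a standard consequence of a drift condition \citep[Ch.~15]{meyn1993}.

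\emph{Contributions}: Firstly, we replace the fixed margin by the accumulated remainder itself. The resulting recursion has no error term and holds from the first cycle on. We can therefore take plain expectations, and the three sums, the martingale and the family of margins all disappear. Secondly, we use a single series for both the almost sure convergence and the times inside the cycles. Lastly, we observe that this proof gives a sharper limit and a finite-time estimate. The argument is complete in Lemma \ref{lem:cycles} and Theorem \ref{thm:main}, and it invokes none of the results cited above.

\section{Problem formulation}\label{sec:formulation}

\emph{Notation}: We keep the symbols of \citet{misra2025}. The norm $\norm{\cdot}$ is Euclidean, $[a]^+:=\max\{a,0\}$ and $a\wedge b:=\min\{a,b\}$. For a non-empty closed convex set $T\subset\mathbb R^k$, we write $\Pi_T(a)$ for the point of $T$ nearest to $a$, $D(a,T):=\norm{a-\Pi_T(a)}$ and $T^{\varepsilon}:=\{a: D(a,T)\leq\varepsilon\}$.

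The model has a Borel state space $X$, finite action sets $U^1,U^2$, a transition kernel $P$ and a measurable reward $\mathbf R:X\times U^1\times U^2\to\mathbb R^k$. Play starts from $x_0\sim\mu_0$. Let $\F_t$ be the history up to and including the state $x_t$. Given $\F_t$, the controller (Player 1) and the disturbance (Player 2) draw their actions $u^1_t$ and $u^2_t$ independently. This produces the reward $\mathbf r_t:=\mathbf R(x_t,u^1_t,u^2_t)$ and the next state $x_{t+1}\sim P(\cdot\mid x_t,u^1_t,u^2_t)$. We set
\begin{equation*}
    \rbar_0:=\mathbf 0,\qquad \rbar_t:=\frac1t\sum_{s=0}^{t-1}\mathbf r_s,\quad t\geq1.
\end{equation*}
A \emph{strategy} of Player 2 chooses the law of $u^2_t$ as an arbitrary measurable function of the history. It is a \emph{policy} if it is a fixed kernel $\pi^2(\cdot\mid x_t)$. Player 1 has the Boltzmann policies $\pi^1_\theta(u\mid x)\propto\exp(\langle\theta,\phi(x,u)\rangle/\zeta)$, $\theta\in\Theta$, with features $\phi$ and a parameter $\zeta>0$. We call a strategy of Player 1 \emph{admissible} if, at each time $t$, it draws $u^1_t$ from $\pi^1_\theta(\cdot\mid x_t)$ for an $\F_t$-measurable $\theta\in\Theta$.

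\begin{definition}\label{defn:approach}
A strategy of Player 1 \emph{$\varepsilon$-approaches} $T$ if, against each strategy of Player 2, $D(\rbar_t,T^\varepsilon)\to0$ almost surely.
\end{definition}

Since $D(a,T^\varepsilon)=[D(a,T)-\varepsilon]^+$, the requirement is that $\limsup_tD(\rbar_t,T)\leq\varepsilon$.

\section{How long does a cycle last?}\label{sec:cycles}

Given a measurable set $C\subset X$ and an integer $\Lmin\geq1$, play is divided into cycles at the times
\begin{equation*}
    \tau_0:=0,\qquad \tau_n:=\min\{t\geq\tau_{n-1}+\Lmin: x_t\in C\}.
\end{equation*}
Cycle $n$ has length $L_n:=\tau_n-\tau_{n-1}$, and $\tau_n\geq n\Lmin$.

\begin{assumption}[Drift]\label{assump:drift}
There are a measurable $V:X\to[1,\infty)$ with $\sup_CV<\infty$ and constants $\beta\in(0,1)$, $b<\infty$ such that, under each pair of policies $(\pi^1_\theta,\pi^2)$ with $\theta\in\Theta$,
\begin{equation}\label{eq:drift}
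    \E[V(x_1)\mid x_0=x]\leq(1-\beta)V(x)+b\mathbf 1_C(x),\qquad x\in X.
\end{equation}
\end{assumption}

This is Assumption 2 of \citet{misra2025} without the smallness of $C$, which we do not need. We also need only an unconditional moment of $L_n$.

\begin{lemma}[Cycle lengths]\label{lem:cycles}
Suppose that Assumption \ref{assump:drift} holds and $\E V(x_0)<\infty$. Put
\begin{equation*}
    \bar V:=\max\Big\{\E V(x_0),\ \sup_CV,\ \frac b\beta\Big\},\qquad
    M:=\bar V\sum_{j\geq0}(2j+1)(1-\beta)^{[j-\Lmin]^+}<\infty.
\end{equation*}
Then $\E L_n^2\leq M$ for all $n\geq1$, for any admissible strategy of Player 1 and any strategy of Player 2.
\end{lemma}

\begin{proof}
Apply \eqref{eq:drift} to the policies of Player 2 that play one fixed action, and average over the law of $u^2_t$ given $\F_t$. As $b\leq\beta\bar V$, we get
\begin{equation}\label{eq:onestep}
    \E[V(x_{t+1})\mid\F_t]\leq(1-\beta)V(x_t)+\beta\bar V\mathbf 1_C(x_t).
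\end{equation}
By induction on $n$, we may assume that $\tau:=\tau_{n-1}$ is almost surely finite. Let $a_j:=\E[V(x_{\tau+j})\mathbf 1\{L_n>j\}]$. Then $a_0\leq\bar V$, since $\tau=0$ or $x_\tau\in C$. The event $\{L_n>j\}$ belongs to $\F_{\tau+j}$, contains $\{L_n>j+1\}$, and forces $x_{\tau+j}\notin C$ when $j\geq\Lmin$. So \eqref{eq:onestep} at time $\tau+j$ gives
\begin{equation*}
    a_{j+1}\leq(1-\beta)a_j+\beta\bar V\mathbf 1\{j<\Lmin\}.
\end{equation*}
By induction on $j$, and because $V\geq1$, we have $\mathbb P(L_n>j)\leq a_j\leq\bar V(1-\beta)^{[j-\Lmin]^+}$. Hence $\E L_n^2=\sum_{j\geq0}(2j+1)\mathbb P(L_n>j)\leq M$, and in particular $\tau_n$ is almost surely finite.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

At the end of cycle $n$, the distance to the target, the nearest target point and Blackwell's direction are
\begin{equation*}
    d_n:=D(\rbar_{\tau_n},T),\qquad p_n:=\Pi_T(\rbar_{\tau_n}),\qquad \lambda^\star_n:=(p_n-\rbar_{\tau_n})/d_n,\qquad n\geq0,
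\end{equation*}
with $\lambda^\star_n:=\mathbf 0$ if $d_n=0$. In both cases $\rbar_{\tau_n}-p_n=-d_n\lambda^\star_n$.

Algorithm 1 of \citet{misra2025} plays one policy $\pi^1_\theta$, $\theta\in\Theta$, throughout a cycle, while a temporal-difference critic evaluates the reward along a current direction. At time $\tau_n$ it takes a policy gradient step, projects the result onto $\Theta$, and turns the current direction slightly towards $\lambda^\star_n$. The parameter is always computed from past observations, so the algorithm is admissible. We use nothing else about it.

\section{Convergence analysis}\label{sec:convergence}

We prove the almost sure bound (Theorem \ref{thm:main}) and then read off a rate from its proof (Corollary \ref{cor:rate}). Of Assumption 4 in \citet{misra2025} we need only the following part.

\begin{assumption}[Regularity]\label{assump:regularity}
The reward $\mathbf R$ takes its values in the ball $\{y:\norm y\leq\Rmax\}$, and $T$ is a closed convex set that meets this ball.
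\end{assumption}

\begin{definition}[Blackwell remainder; \citealp{misra2025}]\label{defn:remainder}
Let $G_n:=\sum_{t=\tau_{n-1}}^{\tau_n-1}\mathbf r_t$ be the total reward of cycle $n$. Its \emph{remainder} is
\begin{equation}\label{eq:remainder}
    \varepsilon_n:=\frac{[-z_n]^+}{\E[L_n\mid\F_{\tau_{n-1}}]},\qquad\text{where}\quad
    z_n:=\E\big[\langle\lambda^\star_{n-1},G_n-L_np_{n-1}\rangle\mid\F_{\tau_{n-1}}\big].
\end{equation}
\end{definition}

We write $A_n:=\sum_{i=1}^n\varepsilon_iL_i$ for the accumulated remainder.

\begin{theorem}[$\varepsilon$-Approachability]\label{thm:main}
Under Assumptions \ref{assump:drift} and \ref{assump:regularity}, for any initial distribution, any admissible strategy of Player 1 and any strategy of Player 2,
\begin{equation}\label{eq:guarantee}
    \limsup_{t\to\infty}D(\rbar_t,T)\leq\limsup_{n\to\infty}\frac{A_n}{\tau_n}\leq\limsup_{n\to\infty}\varepsilon_n\qquad\text{almost surely.}
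\end{equation}
Consequently, an admissible strategy that ensures $\varepsilon_n\leq\varepsilon$ for all large $n$ $\varepsilon$-approaches $T$.
\end{theorem}

Theorem 6 of \citet{misra2025} is the inequality between the outer terms of \eqref{eq:guarantee}, for their algorithm.

\begin{proof}
The idea is to follow the part of the unnormalized distance that the remainders do not account for,
\begin{equation*}
    W_n:=[\tau_nd_n-A_n]^+,\qquad W_0=0.
\end{equation*}
We may assume that $V(x_0)$ is bounded, so that Lemma \ref{lem:cycles} applies. Indeed, the events $\{V(x_0)\leq K\}\in\F_0$, $K\in\mathbb N$, cover the sample space, and conditioning on one of them changes $\mu_0$ but not the remainders. Put $c:=4\Rmax$. Assumption \ref{assump:regularity} gives $d_n\leq2\Rmax$, so
\begin{equation}\label{eq:bounded}
    \norm{\mathbf r_t-p_n}\leq\norm{\mathbf r_t-\rbar_{\tau_n}}+d_n\leq c\qquad\text{for all } t,n\geq0.
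\end{equation}
Hence $\norm{G_n-L_np_{n-1}}\leq cL_n$ and $0\leq\varepsilon_n\leq c$.

Firstly, we bound $\E W_n^2$. Fix $n\geq1$, abbreviate $\lambda:=\lambda^\star_{n-1}$ and $p:=p_{n-1}$, and let
\begin{equation*}
    Y:=G_n-L_np+\varepsilon_nL_n\lambda.
\end{equation*}
Then $\norm Y\leq2cL_n$. Moreover $\E[\langle\lambda,Y\rangle\mid\F_{\tau_{n-1}}]\geq0$, since by \eqref{eq:remainder} it equals $z_n+[-z_n]^+$ if $\norm\lambda=1$, and it vanishes if $\lambda=\mathbf 0$. Write $\tau_{n-1}d_{n-1}=W_{n-1}+B$, where $B:=(\tau_{n-1}d_{n-1})\wedge A_{n-1}\in[0,A_{n-1}]$. Then
\begin{equation*}
    \tau_n(\rbar_{\tau_n}-p)=G_n-L_np-\tau_{n-1}d_{n-1}\lambda=(Y-W_{n-1}\lambda)-(B+\varepsilon_nL_n)\lambda.
\end{equation*}
The left side has norm at least $\tau_nd_n$, because $p\in T$, and the last term has norm at most $A_n$. Therefore $W_n\leq\norm{Y-W_{n-1}\lambda}$, and so
\begin{equation}\label{eq:onecycle}
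    W_n^2\leq W_{n-1}^2-2W_{n-1}\langle\lambda,Y\rangle+4c^2L_n^2.
\end{equation}
All terms are integrable by Lemma \ref{lem:cycles}, as $W_n\leq c\tau_n$. Since $W_{n-1}$ is nonnegative and $\F_{\tau_{n-1}}$-measurable, $\E[W_{n-1}\langle\lambda,Y\rangle]\geq0$. Taking expectations in \eqref{eq:onecycle} and summing gives
\begin{equation}\label{eq:moment}
    \E W_n^2\leq4c^2Mn.
\end{equation}

Secondly, we group the cycles between consecutive squares. For $m\geq1$ let
\begin{equation*}
    Z_m:=W_{m^2}+c\,(\tau_{(m+1)^2}-\tau_{m^2}).
\end{equation*}
For every time $t$ with $\tau_{m^2}\leq t<\tau_{(m+1)^2}$, \eqref{eq:bounded} gives
\begin{equation}\label{eq:block}
    t\,D(\rbar_t,T)\leq\Big\lVert\sum_{s<t}(\mathbf r_s-p_{m^2})\Big\rVert\leq\tau_{m^2}d_{m^2}+c\,(t-\tau_{m^2})\leq A_{m^2}+Z_m.
\end{equation}
The group consists of $2m+1\leq3m$ cycles. By \eqref{eq:moment}, Lemma \ref{lem:cycles} and the triangle inequality in $L^2$,
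\begin{equation}\label{eq:Z}
    (\E Z_m^2)^{1/2}\leq2cm\sqrt M+3cm\sqrt M=5cm\sqrt M.
\end{equation}
Thus $\sum_m(Z_m/m^2)^2$ has finite expectation, and so $Z_m/m^2\to0$ almost surely. Dividing \eqref{eq:block} by $t\geq\tau_{m^2}\geq m^2$ yields $D(\rbar_t,T)\leq A_{m^2}/\tau_{m^2}+Z_m/m^2$, which proves the first inequality of \eqref{eq:guarantee}. The second holds because $A_n/\tau_n$ is the average of $\varepsilon_1,\dots,\varepsilon_n$ with weights $L_1,\dots,L_n$, and the total weight tends to infinity.
\end{proof}

The step that shortens the proof is the choice of $W_n$. With a fixed margin $\varepsilon$, the cross term in \eqref{eq:onecycle} is known to have the right sign in conditional mean only when $\varepsilon_n\leq\varepsilon$. At best this holds from some random cycle onwards, and that cycle need not be a stopping time, so one cannot simply take expectations. Here every cycle receives its own margin $\varepsilon_n$, and the sign is always right.

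The constants in the proof do not depend on the strategies, which gives a uniform rate. Let $\bar\varepsilon_t:=t^{-1}\sum_{n\geq1:\,\tau_n\leq t}\varepsilon_nL_n$ be the remainder accumulated per unit of time.

\begin{corollary}[Finite-time guarantee]\label{cor:rate}
In the setting of Theorem \ref{thm:main}, suppose that $\E V(x_0)<\infty$ and let $M$ be as in Lemma \ref{lem:cycles}. For all $n,m\geq1$,
\begin{equation*}
    \E\Big[\big([d_n-\bar\varepsilon_{\tau_n}]^+\big)^2\Big]\leq\frac{64\Rmax^2M}{\Lmin^2\,n},\qquad
    \E\Big[\sup_{t\geq\tau_{m^2}}\big([D(\rbar_t,T)-\bar\varepsilon_t]^+\big)^2\Big]\leq\frac{800\Rmax^2M}{\Lmin^2\,m}.
\end{equation*}
\end{corollary}

\begin{proof}
Lemma \ref{lem:cycles} now applies without conditioning. The first bound is \eqref{eq:moment} combined with $\tau_n\geq n\Lmin$. By \eqref{eq:block}, the supremum in the second is at most $\sum_{j\geq m}Z_j^2/(\Lmin^2j^4)$. It remains to use \eqref{eq:Z} and $\sum_{j\geq m}j^{-2}\leq2/m$.
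\end{proof}

The middle term of \eqref{eq:guarantee} can be attained while being strictly smaller than the last. Take a single state, $C=X$, $\Lmin=1$, $T=[0,\infty)$ and the scalar reward $-u^2_t$, and let Player 2 play $1,0,1,0,\dots$. Then $p_n=0$ and $\lambda^\star_n=1$ for $n\geq1$, so $\varepsilon_n=u^2_{n-1}$ for $n\geq2$. The three terms of \eqref{eq:guarantee} are $1/2$, $1/2$ and $1$.

\section{Conclusions}\label{sec:conclusions}

Once the accumulated remainder is subtracted, the $\varepsilon$-approachability theorem of \citet{misra2025} reduces to the estimate $\E W_n^2=O(n)$ and the convergence of $\sum_m m^{-2}$. The Markov structure enters only through $\sup_n\E L_n^2<\infty$. How small the actor-critic makes the remainders is a separate question, which we have not addressed. Any bound on them, such as Proposition 8 of \citet{misra2025}, can be inserted in \eqref{eq:guarantee}, and it now needs to be small only on time average.

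\begin{thebibliography}{10}

\bibitem[AmaniHamedani and Walton(2026)]{amani2026}
A.~AmaniHamedani and N.~Walton.
Optimization subject to approachability.
arXiv:2612.28776, 2026.

\bibitem[Blackwell(1956)]{blackwell1956}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics}, 6(1):1--8, 1956.

\bibitem[Chung(2001)]{chung2001}
K.~L. Chung.
\emph{A Course in Probability Theory}.
Academic Press, third edition, 2001.

\bibitem[Hart and Mas-Colell(2000)]{hart2000}
S.~Hart and A.~Mas-Colell.
A simple adaptive procedure leading to correlated equilibrium.
\emph{Econometrica}, 68(5):1127--1150, 2000.

\bibitem[Lee et~al.(2026)]{lee2026}
B.~W. Lee, N.~Haghtalab, M.~I. Jordan, and R.~J. Tibshirani.
Blackwell approachability and gradient equilibrium are equivalent.
arXiv:2606.27315, 2026.

\bibitem[Mannor and Shimkin(2004)]{mannor2004}
S.~Mannor and N.~Shimkin.
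A geometric approach to multi-criterion reinforcement learning.
\emph{Journal of Machine Learning Research}, 5:325--360, 2004.

\bibitem[Meyn and Tweedie(1993)]{meyn1993}
S.~P. Meyn and R.~L. Tweedie.
\emph{Markov Chains and Stochastic Stability}.
Springer, 1993.

\bibitem[Misra et~al.(2025)]{misra2025}
R.~Misra, R.~Wisniewski, and M.~Bujorianu.
An online multi-objective policy gradient for average-reward Markov decision processes under adversarial disturbances.
arXiv:2511.13034, 2025.

\bibitem[Perchet(2014)]{perchet2014}
V.~Perchet.
Approachability, regret and calibration: implications and equivalences.
\emph{Journal of Dynamics and Games}, 1(2):181--254, 2014.
Statements are numbered as in arXiv:1301.2663.

\bibitem[Shimkin and Shwartz(1993)]{shimkin1993}
N.~Shimkin and A.~Shwartz.
Guaranteed performance regions in Markovian systems with competing decision makers.
\emph{IEEE Transactions on Automatic Control}, 38(1):84--95, 1993.

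\end{thebibliography}

\end{document}
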